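# Zero Connectivity Thresholds and Optimal Scaling Laws for Networks of Identical Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which continuous-time linear subsystems can be brought to consensus over every connected graph by one fixed linear controller that sees only relative outputs. The answer is a finite test on poles and zeros. It holds for any number of inputs and outputs, and it has a counterpart for directed graphs. For relative state-feedback over undirected graphs, a stabilizable subsystem passes if and only if it has no eigenvalue with positive real part and no imaginary eigenvalue whose algebraic multiplicity exceeds twice the number of independent inputs. The controller is dynamic in general. A constant state-feedback gain suffices for almost every input matrix, but not for all. We then find the best growth rate of the steady-state variance that a fixed controller can achieve, assuming that all marginal modes are disturbed and observed. Over paths and cycles with $N$ nodes, this rate is $N^{2\alpha}$, where $\alpha$ is the size of the largest Jordan block on the imaginary axis, or one more. An explicit parity and rank test decides which.

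## I. Introduction

Platoons, formations and arrays of oscillators are assembled from identical units, and the final size of the assembly is rarely known when a unit is designed. One would like to tune the local controller once and keep it as the network grows. This raises two questions. For which nodal dynamics does such a controller exist? When it exists, how fast must the effect of disturbances grow with the size of the network? In this paper, we answer both questions for general linear subsystems.

Mousavi and Motee [1] write the steady-state variance of such a network as the sum of a rational performance function over the Laplacian eigenvalues. They attach to each gain a minimum connectivity threshold, and they show that stabilizability allows it to be made arbitrarily small. Their scaling laws over paths and cycles need a threshold that is exactly zero, which they verify in examples.

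The authors of [2] obtain scaling laws for single and double integrators over lattices, and dynamic feedback for these models is studied in [3]. In [4] and [5], chains of three or more integrators are shown to lose stability in large networks. Tuna [6] finds graph-independent gains for neutrally stable subsystems, and for fully coupled subsystems without exponentially unstable modes. In [7], graph-independent dynamic controllers are designed for a class of neutrally stable, minimum-phase subsystems, and necessity is addressed in the single-input single-output case. The obstruction can be avoided by exchanging controller states [8] or by using several hops of communication [9]. We are not aware of a necessary and sufficient condition for multivariable subsystems, or of optimal scaling laws for general nodal dynamics.

In this paper, we give such a condition (Theorem 1). It shows that the obstruction is a shortage of feedback channels. Each channel can carry two poles at a given frequency, and a long Jordan block can borrow the channels of unrelated modes. We show that constant state-feedback gains suffice for almost every input matrix (Theorem 2). For graphs of bounded degree, the condition becomes one rank inequality per imaginary eigenvalue (Theorem 3). Under that inequality, we find the smallest possible order of the pole of the performance function at zero (Theorem 4), and hence the optimal scaling laws. The proofs are in Appendices A to G.

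## II. Notations and Preliminaries

The open right half-plane is $\mathbb C_+$, and $\partial=\mathrm i\mathbb R\cup\{\infty\}$ is its boundary. The order of a function at $\mu$ is $\operatorname{ord}_\mu$. It is negative at a pole, and at infinity it is measured in $1/s$. We write $x^\pm=\max\{\pm x,0\}$. The ring of real, proper, stable rational functions is $\mathcal S$.

Let $(A,B)$ be stabilizable and $(H,A)$ be detectable, with $A\in\mathbb R^{n\times n}$. Let $G(s)=H(sI-A)^{-1}B$ have normal rank $r$. Its Smith–McMillan form over $\mathcal S$ is [10]
$$G=U\,\big(\operatorname{diag}(\gamma_1,\dots,\gamma_r)\oplus 0\big)\,V. \tag{1}$$
Here $U$ and $V$ are invertible over $\mathcal S$, and the indices $\kappa_j(\mu)=\operatorname{ord}_\mu\gamma_j$ are nondecreasing in $j$ for each $\mu\in\mathbb C_+\cup\partial$.

For finite $\mu$ in this set, let $J_\mu$ be the Jordan form of $A-\mu I$ on its generalized null space. We denote its size by $n_\mu$, its number of blocks by $g_\mu$, and its largest block size by $\nu_\mu$. We set $n_\infty=g_\infty=0$. The negative indices at $\mu$ are the block sizes with the sign reversed. Let $r_\mu$ be the number of nonpositive indices. Then $g_\mu\le r_\mu$, and for finite $\mu$ we have [11]
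$$r_\mu=\operatorname{rank}\begin{bmatrix}A-\mu I&B\\ H&0\end{bmatrix}-n. \tag{2}$$

## III. Problem Statement

We consider $N\ge2$ subsystems
$$\dot x_i=Ax_i+Bu_i+E\xi_i,\qquad y_i=Hx_i+\sigma\eta_i,\qquad z_i=Cx_i,$$
where $\xi_i$ and $\eta_i$ are independent unit white noises and $\sigma\ge0$. Throughout, $(A,B)$ is stabilizable and $(H,A)$ is detectable, since consensus is impossible otherwise. Over a graph with weights $k_{ij}\ge 0$, every subsystem applies
$$u_i=-K(s)\sum_{j}k_{ij}(y_i-y_j),\qquad K(s)=D_K+C_K(sI-A_K)^{-1}B_K. \tag{3}$$
The real, finite-dimensional controller $K$ does not depend on the graph. The control law of [1] is the case of constant $K$.

Without noise, the states of all subsystems and controllers reach consensus if and only if
$$\mathcal A(\lambda)=\begin{bmatrix}A-\lambda BD_KH&-BC_K\\ \lambda B_KH&A_K\end{bmatrix}$$
is Hurwitz at the Laplacian eigenvalues $\lambda_2,\dots,\lambda_N$. For an undirected graph, let $\rho$ be the total steady-state variance of the deviations of the $z_i$ from their average. The decoupling in [1, Theorem 1] gives
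$$\rho=\sum_{i=2}^N\phi(\lambda_i),\qquad \phi(\lambda)=\big\|C(sI-A+\lambda BKH)^{-1}\,[\,E,\ -\lambda\sigma BK\,]\big\|_{\mathcal H_2}^2 . \tag{4}$$
The performance function $\phi$ is rational on the set where $\mathcal A(\lambda)$ is Hurwitz.

A controller has *zero connectivity threshold* if $\mathcal A(\lambda)$ is Hurwitz for all $\lambda>0$. This is the same as reaching consensus over every connected weighted undirected graph.

The *research problems* are to decide when such a controller exists, and to find the slowest growth of $\rho$ with $N$ that a fixed controller can achieve.

## IV. Characterization of Zero Connectivity Threshold

We treat undirected and directed graphs together. Let $\Omega_2=(0,\infty)$ and $\Omega_1=\mathbb C_+$, so that the complement of $\Omega_\theta$ is a sector of opening $\theta\pi$.

**Definition 1.** For $\theta\in\{1,2\}$, a controller is *$\theta$-universal* if $\mathcal A(\lambda)$ is Hurwitz for all $\lambda\in\Omega_\theta$.

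Thus $2$-universal means zero threshold. A controller is $1$-universal exactly when it reaches consensus over every weighted directed graph with a spanning tree. Indeed, cycles with unequal weights in the two directions already produce every $\lambda\in\mathbb C_+$.

For $\mu\in\partial$ and $0\le\ell\le r$, we define the *pole load* and the *zero load*
$$\mathfrak p_\mu=\max\Big\{g_\mu,\Big\lceil \frac{n_\mu}{\theta}\Big\rceil\Big\},\qquad \mathfrak z_\mu(\ell)=\max\Big\{(\ell-r_\mu)^+,\Big\lceil \frac1\theta\sum_{j\le\ell}\kappa_j^+(\mu)\Big\rceil\Big\}.$$
Both vanish except at the poles and zeros of $G$.

**Theorem 1.** *A $\theta$-universal controller (3) exists if and only if $A$ has no eigenvalue in $\mathbb C_+$ and there is an integer $\ell\in\{0,\dots,r\}$ such that*
$$\operatorname{rank}G(s)\ge\ell\ \text{ for all }s\in\mathbb C_+,\qquad \mathfrak p_\mu+\mathfrak z_\mu(\ell)\le\ell\ \text{ for all }\mu\in\partial. \tag{5}$$
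*In that case, $K$ can be chosen stable.*

The integer $\ell$ is the number of channels in use. More channels can carry more poles, but they may bring in more zeros.

**Corollary 1.** *For relative state-feedback ($H=I$), a $\theta$-universal controller exists if and only if $A$ has no eigenvalue in $\mathbb C_+$ and*
$$n_\mu\le\theta\operatorname{rank}B\quad\text{for every imaginary eigenvalue }\mu.$$

*Remark 1.* For a scalar $G$ that is not stable and $\theta=2$, Theorem 1 is the familiar root-locus condition. There must be no poles or zeros in $\mathbb C_+$, and those on $\partial$ must be at most double. With several channels, the orders of individual poles and zeros may exceed two.

## V. Design of Constant Feedback Gains

**Theorem 2.** *Fix $\theta\in\{1,2\}$ and a matrix $A$ with no eigenvalue in $\mathbb C_+$. Let $m^*=\max_\mu\mathfrak p_\mu$.*

*(i) If $\operatorname{rank}B<m^*$, no constant $K$ makes $A-\lambda BK$ Hurwitz for all $\lambda\in\Omega_\theta$.*

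*(ii) If $m\ge m^*$, such a $K$ exists for Lebesgue-almost every $B\in\mathbb R^{n\times m}$.*

By transposition, the same result applies to $A-\lambda FH$, which governs the decentralized observer of [1]. The exceptional set in (ii) can contain controllable pairs, as the next example shows.

*Example 1.* Consider
$$\dot x_1=x_2+u_2,\qquad \dot x_2=x_3,\qquad \dot x_3=x_4,\qquad \dot x_4=u_1.$$
Corollary 1 provides a dynamic controller with zero threshold. A constant gain gives the characteristic polynomial
$$s^4+\lambda\big(s\,a(s)+ds^3+b\big)+\lambda^2\big(d\,a(s)-b\,c(s)\big),$$
where $a$ and $c$ have degree at most two, and $b$ and $d$ are constants. If this polynomial is Hurwitz for all small $\lambda>0$, its roots are $O(\sqrt\lambda)$ by (12) in Appendix D. That forces $b=a(0)=0$, and then $s=0$ is a root for every $\lambda$. Hence no constant gain has zero threshold.

## VI. Performance Bounds and Scaling

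### A. Graphs of Bounded Degree

If the weighted degrees are at most $\Delta$, then $\lambda_N\le2\Delta$. The high-gain restrictions in (5) then disappear.

**Theorem 3.** *The following statements are equivalent.*

*(i) Some controller (3) reaches consensus over a sequence of connected undirected graphs with $\lambda_2\to0$.*

*(ii) For each $\Delta>0$, some stable controller reaches consensus over all connected undirected graphs with weighted degrees at most $\Delta$.*

*(iii) The matrix $A$ has no eigenvalue in $\mathbb C_+$, and $n_\mu\le 2r_\mu$ for every imaginary eigenvalue $\mu$.*

### B. The Optimal Exponent

For an imaginary eigenvalue $\mu$ of $A$, define
$$\alpha_\mu=\begin{cases}\nu_\mu+1&\text{if $\nu_\mu$ is odd and }\operatorname{rank}J_\mu^{(\nu_\mu-1)/2}>r_\mu,\\ \nu_\mu&\text{otherwise,}\end{cases}\qquad \alpha=\max_\mu\alpha_\mu. \tag{6}$$

**Theorem 4.** *Suppose that the conditions of Theorem 3 hold and $A$ has an imaginary eigenvalue. Let $(A,E)$ be stabilizable and $(C,A)$ be detectable.*

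*(i) Every controller as in Theorem 3(i) satisfies $\phi(\lambda)\ge c\lambda^{-\alpha}$ for some $c>0$ and all sufficiently small $\lambda>0$.*

*(ii) The controller in Theorem 3(ii) can be chosen so that $\phi(\lambda)\le c'\lambda^{-\alpha}$ on $(0,2\Delta]$ for some $c'$.*

**Corollary 2.** *Under the assumptions of Theorem 4, the best growth rate of $\rho$ attainable by a fixed controller (3) over unweighted paths is $\Theta(N^{2\alpha})$. Over unweighted $d$-dimensional tori with $N$ nodes and equal sides, it is*
$$\Theta(N^{2\alpha/d})\ \text{ if } d<2\alpha,\qquad \Theta(N\log N)\ \text{ if } d=2\alpha,\qquad \Theta(N)\ \text{ if } d>2\alpha.$$

The variance per node can therefore be kept bounded exactly in dimensions above $2\alpha$. The critical dimensions $2$ and $4$ found in [2] are the cases $\alpha=1$ and $\alpha=2$.

## VII. Examples

*Example 2.* A triple integrator $\dddot p=u_1+\xi$ with $z=p$ has $n_0=3$ and $r_0=1$, so no controller (3) works over all long paths. Let us add an unrelated lag $\dot v=-v+u_2$, whose state is also measured relative to the neighbors. For the state $(p,\dot p,\ddot p,v)$, the constant gain
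$$K=\begin{bmatrix}0&1&2&1\\-1&-2&-1&0\end{bmatrix}$$
gives the characteristic polynomial $(s+1)(s+\lambda)(s^2+\lambda s+\lambda)$. Its threshold is zero. For $\sigma=0$,
$$\phi(\lambda)=\frac1{\lambda^3(1+2\lambda)},$$
which attains the optimal exponent $\alpha=3$.

*Example 3.* If only $p$ and $v$ are measured, then $G=\operatorname{diag}(s^{-3},(s+1)^{-1})$. The indices are $(-3,0)$ at zero and $(1,3)$ at infinity. Condition (5) holds with $\theta=\ell=2$. If the lag is replaced by $(s+1)^{-2}$, a zero threshold is impossible, although the conditions of Theorem 3 still hold.

*Example 4.* Consider a planar vehicle made of two triple integrators, with $m-2$ added lags and relative state-feedback. Both axes are disturbed through their inputs, and $z$ is the position. Here $n_0=6$, $\nu_0=3$, $\operatorname{rank}J_0=4$ and $r_0=m$.

| Number of inputs | Best growth of $\rho$ over paths |
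|---|---|
| $m=2$ | consensus fails on long paths |
| $m=3$ | $\Theta(N^8)$ |
| $m\ge4$ | $\Theta(N^6)$ |

## VIII. Conclusion and Discussion

We characterized the linear subsystems that admit a graph-independent relative-feedback controller, and we found the optimal scaling of their variance. Three remarks delimit the results.

*(i)* The bounds concern identical linear controllers that stay fixed as $N$ grows. They do not cover controllers that are retuned with $N$ or use absolute measurements.

*(ii)* The controller that attains the exponent $\alpha$ is dynamic in general, and it is guaranteed to work for bounded weighted degrees. We do not claim that it can always be constant, or that it also has zero threshold.

*(iii)* Theorem 2 does not describe its exceptional set. By Example 1, a criterion for constant gains that covers every $B$ must use more than $A$ and $\operatorname{rank}B$.

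## Appendix A

**Lemma 1.** *Let $n'$ be the size of $\mathcal A$, and put $\chi(s,\lambda)=(s+1)^{-n'}\det(sI-\mathcal A(\lambda))$. Then $\chi=\sum_{j=0}^rp_j(s)\lambda^j$, and for $\mu\in\mathbb C_+\cup\partial$,*
$$\operatorname{ord}_\mu p_j\ge\sum_{i>j}\kappa_i^-(\mu)+\sum_{i\le j}\kappa_i^+(\mu).$$
*In particular, $p_j(\mu)\neq0$ implies $g_\mu\le j\le r_\mu$.*

*Proof.* A Schur complement gives
$$\det(sI-\mathcal A(\lambda))=\det(sI-A)\,\det(sI-A_K)\,\det(I+\lambda KG). \tag{7}$$
By the Cauchy–Binet formula, the coefficient of $\lambda^j$ in the last factor is a sum of products of a $j\times j$ minor of $K$ and a $j\times j$ minor of $G$. A minor of $K$ times $\det(sI-A_K)$ is a polynomial of degree at most the size of $A_K$. By (1), the minor of $G$ has order at least $\kappa_1+\dots+\kappa_j$. Finally, $(s+1)^{-n}\det(sI-A)$ has order $n_\mu=\sum_i\kappa_i^-$. ∎

*Proof of Theorem 1 (necessity):* We use Newton polygons, as in multivariable root-locus theory [12]. Let $K$ be $\theta$-universal, and let $\ell$ be the degree of $\chi$ in $\lambda$. Since $\chi(\infty,\lambda)=1$, the function $\chi$ has no zero on $(\mathbb C_+\cup\partial)\times\Omega_\theta$.

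Fix $\mu\in\mathbb C_+\cup\partial$, with local coordinate $w=s-\mu$, or $w=1/s$ at infinity. Let $j_0\le j_1$ be the smallest and largest $j$ with $p_j(\mu)\ne0$. The $\ell$ roots of $\chi(s,\cdot)$ have Puiseux expansions $c\,w^{e}(1+o(1))$, with $c\neq0$ and $e$ rational. Exactly $j_0$ of the exponents are positive, and they sum to $\operatorname{ord}_\mu p_0$. Exactly $\ell-j_1$ are negative, and they sum to $-\operatorname{ord}_\mu p_\ell$.

Suppose that $\mu\in\mathbb C_+$. A root with $e\ne0$ would meet the positive real axis as $w$ circles the origin repeatedly. Hence $j_0=0$ and $j_1=\ell$. Lemma 1 gives $g_\mu=0$ and $\operatorname{rank}G(\mu)=r_\mu\ge\ell$.

Suppose that $\mu\in\partial$. Along a small semicircle in $\operatorname{Re}w\ge0$, the argument of a root changes by $\pi e+o(1)$. The root stays outside $\Omega_\theta$, so $|e|\le\theta$. By Lemma 1,
$$n_\mu\le\theta j_0,\qquad g_\mu\le j_0,\qquad \sum_{j\le\ell}\kappa_j^+\le\theta(\ell-j_1),\qquad j_1\le r_\mu.$$
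Therefore $\mathfrak p_\mu\le j_0\le j_1\le\ell-\mathfrak z_\mu(\ell)$. ∎

## Appendix B

**Lemma 2.** *Let $e:\partial\to\{-\theta,\dots,\theta\}$ have finite support and satisfy $e(\bar\mu)=e(\mu)$. There is a real rational function $f$ with $\operatorname{ord}_\mu f=e(\mu)$ on $\partial$, with no pole in $\mathbb C_+$, and such that $1+\lambda f$ has no zero in $\mathbb C_+\cup\partial$ for any $\lambda\in\Omega_\theta$.*

*Proof.* First let $\theta=1$, and put $P=e^{-1}(-1)$ and $Z=e^{-1}(1)$. An odd real rational function whose poles and zeros are simple and alternate along $\partial$ is positive real up to sign [13]. By inserting auxiliary poles and zeros, we obtain such a function with poles at $P$ and zeros at $Z$.

Choose two of these functions, $x_1$ and $x_2$, with no common pole outside $P$ and no common zero outside $Z$. If $0$ or $\infty$ is not in $P\cup Z$, make it a pole of one and a zero of the other. Define $f$ by
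$$\frac1{1+f}=\frac13\Big(\frac1{1+x_1}+\frac1{1+2x_1}+\frac1{1+x_2}\Big).$$
Each of the three fractions maps $\mathbb C_+\cup\partial$ into the disc $|z-\frac12|\le\frac12$. Their average reaches the boundary circle only if all three coincide, which happens exactly on $P\cup Z$. Thus $f$ has poles at $P$ and zeros at $Z$, and elsewhere in $\mathbb C_+\cup\partial$ it is finite with $\operatorname{Re}f>0$. Boundary poles and zeros of a positive real function are simple. This proves the case $\theta=1$.

For $\theta=2$, write $e$ as a sum of two functions with values in $\{0,\pm1\}$ that never have opposite signs. Multiply the two resulting functions. A product of two numbers in $\mathbb C_+$ is never a negative real number. ∎

*Proof of Theorem 1 (sufficiency):* If $\ell=0$, then $A$ is Hurwitz and $K=0$ works. Otherwise, for each $\mu\in\partial$, choose integers $e_1\le\dots\le e_\ell$ in $[-\theta,\theta]$ as follows. The first $\mathfrak p_\mu$ are negative with sum $-n_\mu$. The last $\mathfrak z_\mu(\ell)$ are positive with sum $\sum_{j\le\ell}\kappa_j^+$. The others are zero. Condition (5) makes this possible.

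A partition of an integer into $k$ parts that differ by at most one is majorized by every partition into at most $k$ parts. Applying this to the negative and positive parts separately gives
$$e_1+\dots+e_j\ge\kappa_1+\dots+\kappa_j,\qquad j\le\ell. \tag{8}$$

Let $f_j$ be given by Lemma 2 for $\mu\mapsto e_j(\mu)$. Define $q_1,\dots,q_\ell$ by
$$\prod_{j=1}^\ell(1+\lambda f_j)=1+\sum_{j=1}^\ell\lambda^j\,q_j\,\gamma_1\cdots\gamma_j. \tag{9}$$
By (8), no $q_j$ has a pole on $\partial$. There is no pole in $\mathbb C_+$ either, because $\gamma_1,\dots,\gamma_\ell$ have no zeros there. Hence $q_j\in\mathcal S$.

Let $K_0$ be the $\ell\times\ell$ matrix with first row $(q_1,\dots,q_\ell)$, entries $-1$ on the subdiagonal, and zeros elsewhere. Put $K=V^{-1}(K_0\oplus0)U^{-1}$, with a stable realization. Expansion along the first row shows that $\det(I+\lambda KG)$ equals (9).

For $\lambda\in\Omega_\theta$, this function has no zero in $\mathbb C_+\cup\partial$. Its pole at an imaginary eigenvalue $\mu$ has order exactly $n_\mu$. By (7), $\mathcal A(\lambda)$ is Hurwitz. ∎

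*Proof of Corollary 1:* For $H=I$, we have $r=\operatorname{rank}B$. By (2), $r_\mu=r$ at all finite $\mu$, and all indices at infinity equal one. Thus (5) holds for some $\ell$ if and only if it holds for $\ell=r$. Since $g_\mu\le r$, this means $n_\mu\le\theta r$. ∎

## Appendix C

*Proof of Theorem 2:* If a gain exists, then $(A,B)$ is stabilizable, and (5) gives $m^*\le\operatorname{rank}B$. This proves (i).

For (ii), we close the loops one at a time, in the spirit of [14], and then correct the result with the implicit function theorem. We may take $K$ to vanish on the stable subspace of $A$ and leave surplus inputs unused. So assume that all eigenvalues of $A$ are imaginary and $m=m^*\ge1$.

*Step 1: the target polynomial.* Let $\beta_1,\dots,\beta_m$ be the invariant factors of $A$, padded with ones, with $\beta_{j+1}\mid\beta_j$. Put $\delta_j=\beta_{j+1}\cdots\beta_m$. Let $\mathcal P_j$ be the space of real multiples of $\delta_j$ of degree at most $n-j$.

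Split each $n_\mu$ into $\mathfrak p_\mu$ nonincreasing parts in $\{1,\theta\}$. Let $a_j$ be the monic polynomial in which each $\mu$ has the $j$th part as its multiplicity, or zero if $j>\mathfrak p_\mu$. The $a_j$ are real and nonconstant, $a_{j+1}\mid a_j$, and their product is $\det(sI-A)$. The majorization used in (8) gives $\delta_j\mid a_{j+1}\cdots a_m$.

Write $a_j=uv$, where $u$ is squarefree and $v\mid u$. Define a polynomial $c_j$ of degree $\deg a_j-1$ by
$$\frac{c_j}{a_j}=\frac{u'}{u}\Big(1+\frac{v'}{v}\Big).$$
The polynomials $a_j$ and $c_j$ are coprime. Away from their poles in the closed right half-plane, the two factors on the right have real parts at least $0$ and $1$, respectively. For $\theta=1$, the second factor equals one. Hence $a_j+\lambda c_j$ is Hurwitz for $\lambda\in\Omega_\theta$. It suffices to find $\epsilon>0$ and $K$ with
$$\det(sI-A+\lambda BK)=\prod_{j=1}^m(a_j+\epsilon^j\lambda c_j). \tag{10}$$

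Let $B$ have columns $b_j$, and let $K$ have rows $\epsilon^jk_j$. Divide the coefficient of $\lambda^j$ on each side of (10) by $\epsilon^{j(j+1)/2}$. Both results are polynomial in $\epsilon$, and both lie in $\mathcal P_j$. On the left, this is because the $(n-j)\times(n-j)$ minors of $sI-A$ lie in $\mathcal P_j$. On the right, it follows from the divisibility relations above. At $\epsilon=0$, the equations become
$$\Phi_j:=\det(sI-A)\,\det\big[k_i(sI-A)^{-1}b_{i'}\big]_{i,i'\le j}=P_j,\qquad j=1,\dots,m, \tag{11}$$
where $P_j=c_1\cdots c_j\,a_{j+1}\cdots a_m$ has degree exactly $n-j$. We also set $\Phi_0=P_0=\det(sI-A)$.

*Step 2: closing one loop.* Let $\hat A$ have invariant factors $\hat\beta_1,\hat\beta_2,\dots$, with $\hat\beta_1$ its minimal polynomial. Every vector $b$ outside finitely many proper subspaces has annihilator $\hat\beta_1$. Such a vector generates the first summand of a cyclic decomposition.

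Given a polynomial $q$ of degree $\deg\hat\beta_1-1$, choose a row $k$ on this summand so that $k(sI-\hat A)^{-1}b=q/\hat\beta_1$. On the second summand, if there is one, choose $k$ so that the transfer function from a generator is $1/\hat\beta_2$. Let $k$ vanish on the other summands.

Since $kb\ne0$, we can define $\Pi=I-bk/(kb)$ and the zero dynamics $\check A=\Pi\hat A|_{\ker k}$. The nontrivial invariant factors of $\check A$ are those of the system matrix of $(\hat A,b,k)$. Up to an identity block, that matrix is equivalent to
$$\begin{bmatrix}\hat\beta_1&0&1\\0&\hat\beta_2&0\\ q&1&0\end{bmatrix}\oplus\operatorname{diag}(\hat\beta_3,\hat\beta_4,\dots).$$
So the invariant factors of $\check A$ are $q\hat\beta_2,\hat\beta_3,\dots$. Moreover, with $\hat R=(sI-\hat A)^{-1}$,
$$\hat R-\hat Rb\,(k\hat Rb)^{-1}k\hat R=(sI-\check A)^{-1}\Pi .$$
Indeed, the left side maps into $\ker k$, and multiplying it by $\Pi(sI-\hat A)$ gives $\Pi$.

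*Step 3: induction.* Suppose that $k_1,\dots,k_{j-1}$ solve the first $j-1$ equations in (11). Suppose also that the resulting zero dynamics $A_{j-1}$ have invariant factors $P_{j-1}/\delta_j,\beta_{j+1},\dots,\beta_m$, up to constants. This holds for $A_0=A$.

By successive Schur complements,
$$\Phi_j=P_{j-1}\;k_j(sI-A_{j-1})^{-1}\bar b_j,$$
where $\bar b_j$ is the image of $b_j$ under the earlier projections. These projections and $A_{j-1}$ depend only on $b_1,\dots,b_{j-1}$. Thus Step 2 applies to $\bar b_j$ for almost every $b_j$, and the linear map $k_j\mapsto\Phi_j$ is then onto $\mathcal P_j$. Taking $q=P_j/\delta_j$, up to a constant, solves the $j$th equation and preserves the induction hypothesis.

At the resulting solution of (11), the derivative with respect to $(k_1,\dots,k_m)$ is block triangular with surjective diagonal blocks. The implicit function theorem therefore solves (10) for small $\epsilon>0$. The set of matrices $B$ that admit a gain is semialgebraic, hence measurable. Fubini's theorem completes the proof. ∎

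## Appendix D

**Lemma 3.** *Let $\mathcal A(\lambda)$ be Hurwitz for all small $\lambda>0$, and let $\mu$ be an imaginary eigenvalue of $A$. Then $n_\mu\le2r_\mu$. If $(A,E)$ is stabilizable and $(C,A)$ is detectable, then also $\phi(\lambda)\ge c\lambda^{-\alpha_\mu}$ for some $c>0$ and all small $\lambda>0$.*

*Proof. Step 1: location of the poles.* Near $\lambda=0$, an analytic similarity separates the eigenvalues of $\mathcal A(\lambda)$ that tend to $\mu$ from the others [15, Ch. II]. Write the corresponding block as $\mu I+J(\lambda)$. Its size is $\hat n\ge n_\mu$, and $J(0)$ is nilpotent. The eigenvalues $s_i$ of $J(\lambda)$ have negative real parts. Hence
$$\sum_i|\operatorname{Re}s_i|=-\operatorname{Re}\operatorname{Tr}J=O(\lambda),\qquad \sum_i(\operatorname{Im}s_i)^2=\sum_i(\operatorname{Re}s_i)^2-\operatorname{Re}\operatorname{Tr}J^2=O(\lambda). \tag{12}$$
Put $t=\sqrt\lambda$, so that $s_i=O(t)$. By Lemma 1, the nonzero polynomial $\chi(\mu,\cdot)$ has degree at most $r_\mu$. It has the same order at zero as $\det J$. Therefore
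$$\hat n/2\le\operatorname{ord}_0\det J(\lambda)\le r_\mu, \tag{13}$$
which proves the first claim.

*Step 2: Markov parameters.* Since $\phi$ is rational, $1+\phi=\Theta(\lambda^{-a})$ for an integer $a\ge0$. Let $\hat E(\lambda)$ and $\hat C(\lambda)$ be the disturbance and output matrices of the separated block. Near $\mu$, the transfer function of the remaining block is uniformly bounded. Away from $\mu$, that of the separated block is $O(1/(1+|s|))$. Thus $y(\tau)=\hat Ce^{J\tau}\hat E$ has $L^2(0,\infty)$ norm $O(t^{-a})$.

The entries of $y$ lie in the $\hat n$-dimensional subspace of $L^2(0,\infty)$ annihilated by $\prod_i(d/d\tau-s_i)$. On this subspace, let $\mathcal D$ be differentiation and let $\delta$ be evaluation at zero. Integration by parts gives $\mathcal D+\mathcal D^*=-\delta^*\delta$. Taking traces and using (12) gives $\|\delta\|=O(t)$.

In an orthonormal basis that makes $\mathcal D$ upper triangular, its diagonal entries are the $s_i$. Its entries above the diagonal are those of $-\delta^*\delta$. So $\|\mathcal D\|=O(t)$, and
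$$\hat CJ^k\hat E=\delta\,\mathcal D^ky=O(t^{k+1-a}),\qquad k\ge0. \tag{14}$$

At $\lambda=0$, these matrices are the coefficients of the principal part of $C(sI-A)^{-1}E$ at $\mu$. By the assumptions on $E$ and $C$, a minimal realization of this principal part has nilpotent part $J_\mu$. The coefficient with $k=\nu_\mu-1$ is thus nonzero, and $a\ge\nu_\mu$.

*Step 3: the parity obstruction.* Suppose that $a=\nu_\mu=2h+1$. It remains to show that $\operatorname{rank}J_\mu^h\le r_\mu$.

Let $\mathcal O=\mathbb C[[t]]$ and $Z=J(t^2)/t$. By (12), the characteristic polynomial of $Z$ has coefficients in $\mathcal O$. Let $\Lambda$ be the smallest $Z$-invariant $\mathcal O$-module containing the columns of $\hat E(t^2)$ and $t^L\mathcal O^{\hat n}$. By the Cayley–Hamilton theorem, it is finitely generated, hence free of rank $\hat n$. It is invariant under $t\mapsto-t$. For large $L$, (14) shows that all entries of $\hat C\Lambda$ lie in $t^{-2h}\mathcal O$.

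By the Smith form, $\mathcal O^{\hat n}$ has a basis $v_i$ such that the vectors $t^{-d_i}v_i$ form a basis of $\Lambda$, for some integers $d_i$. Replace each $v_i$ by its even part in $t$. This keeps $v_i(0)$ unchanged and keeps $t^{-d_i}v_i$ in $\Lambda$. Comparing the orders of the determinants shows that both families are still bases.

In the basis $v_i$, the entries of $J$ are even in $t$. Since $J\Lambda\subset t\Lambda$, they satisfy
$$J_{ij}=O(t^{1+d_j-d_i}). \tag{15}$$
If $d_i$ and $d_j$ are both even, this estimate therefore gains a factor of $t$. Let $n_+$ and $n_-$ count the even and odd $d_i$. Every term of $\det J$ contains at least $n_+-n_-$ such entries, so
$$\det J=O(t^{\hat n+n_+-n_-})=O(\lambda^{n_+}).$$
By (13), $n_+\le r_\mu$.

Let $F^d=\operatorname{span}\{v_i(0):d_i\ge d\}$. Then $J(0)F^d\subset F^{d+1}$ by (15). Also, $\operatorname{Im}\hat E(0)\subset F^0$ and $\hat C(0)F^{2h+1}=0$. Hence $F^0/F^{2h+1}$ carries a realization of the principal part above, and the minimal realization is a subquotient of it. Working modulo $F^{2h+1}$, we have
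$$\dim J(0)^kF^{d}\le\dim(F^d/F^{d+1})+\dim J(0)^{k-1}F^{d+2}.$$
Iterating from $(k,d)=(h,0)$ gives
$$\operatorname{rank}J_\mu^h\le\dim J(0)^hF^0\le\sum_{i=0}^h\dim(F^{2i}/F^{2i+1})\le n_+\le r_\mu .\qquad∎$$

## Appendix E

We next construct the desired closed-loop dynamics near one imaginary eigenvalue. Appendix F realizes them by feedback.

**Lemma 4.** *If $n_\mu\le2r_\mu$, there is a real polynomial matrix $J(\lambda)$ with $J(0)=J_\mu$ and $\operatorname{ord}_0\det J\le r_\mu$. Its eigenvalues are $O(\sqrt\lambda)$, and for small $\lambda>0$ and all $\tau\ge0$,*
$$\|e^{J(\lambda)\tau}\|\le c\,\lambda^{(1-\alpha_\mu)/2}e^{-\lambda\tau}. \tag{16}$$

*Proof.* In this proof, we write $n,g,r,\alpha$ for $n_\mu,g_\mu,r_\mu,\alpha_\mu$. Order each Jordan chain so that $J_\mu$ maps each vector to the next.

A *layout* gives each basis vector a level in $\{0,\dots,\alpha-1\}$, strictly increasing along each chain. A *piece* is a maximal run of a chain with consecutive levels. The layout also arranges the pieces into sequences, called *strings*, under two rules. First, each later piece starts below the end of the previous piece, by an odd number of levels. Second, the first vector of a string has the lowest level in that string. Let $o$ be the number of strings with an odd number of vectors.

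*Step 1: there is a layout with $n+o\le2r$.* If $\alpha=1$, make each chain a string, so that $n+o=2g\le2r$. Let $\alpha\ge2$. Since $n+o$ is even, any layout with $o\le1$ suffices.

Call a chain *long* if its length is $\alpha$ and $\alpha$ is odd. Call a chain of length one a *singleton*. A *host* is a chain of length $b\ge2$ at levels $0,\dots,b-1$, followed by $j\le b-2$ singletons at levels $b-2,\dots,b-1-j$.

A *full* host, with $j=b-2$, has $2b-2$ vectors and uses $b-1$ chains. A host with an odd number of vectors ends at an even level that is at least two. It can therefore be followed by any odd chain that is not long, starting at level one. We call this *pairing*, and it produces an even string.

*Case 1: there are at least as many singletons as long chains.* Make every chain of length at least two a host. Give each long chain one singleton, and then fill the hosts one after another.

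If all hosts become full, make each remaining singleton a string. Then $n+o=2g\le2r$. Otherwise, the odd strings are at most one partly filled host and some bare odd chains with lengths between $3$ and $\alpha-1$. Pair them, putting the partly filled host first in its pair. Then $o\le1$.

*Case 2: there are $k$ long chains and fewer than $k$ singletons.* Here $\alpha=2h+1$, and (6) gives $\operatorname{rank}J_\mu^h\le r$.

A chain of length $b\le 2h$ has *capacity* $\min\{b,2h-b\}$, which has the same parity as $b$. For any $j\equiv b\pmod 2$ between zero and this capacity, we may *cut* the chain. Its first $j$ vectors go to levels $1,3,\dots,2j-1$, and each of them follows a different long chain. The remaining vectors go to levels $2j+1,\dots,b+j$ and form an even, possibly empty, string.

If at least $k$ odd chains are not long, cut $k$ of them with $j=1$, including all singletons. Pair the other odd chains, and leave the even chains as strings. Then $o\le1$.

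Otherwise, start with $j=1$ for the odd chains that are not long, and $j=0$ for the even chains. Raise these numbers in steps of two until their sum is $k-1$ or $k$, or until all are at capacity. In the first event, $o\le1$. In the second, $o$ equals $k$ minus the total capacity. Summing over all chains then gives
$$n+o=2\sum(b-h)^+=2\operatorname{rank}J_\mu^h\le2r.$$

*Step 2: the matrix.* The levels along a string $v_1,\dots,v_l$ alternate in parity. Let $Z_0$ map $v_i$ to $v_{i+1}$, with $v_{l+1}=0$, and add $-c_iv_1$ to the image of $v_{2i}$. On this string, the characteristic polynomial of $Z_0$ is $z^l+c_1z^{l-2}+c_2z^{l-4}+\cdots$. Choose real $c_i$ so that its roots are simple and imaginary. Then $Z_0$ is skew-adjoint for some inner product, and $\dim\ker Z_0=o$.

Let $t=\sqrt\lambda$ and $T=\operatorname{diag}(t^{-d_i})$, where the $d_i$ are the levels. Let $J'$ consist of the entries of $J_\mu$ that join different pieces. Define
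$$J(\lambda)=t\,TZ_0T^{-1}+J'-\beta\lambda I .$$
In the first term, the chain links inside a piece equal one. All other nonzero entries lower the level by an odd number, so they carry positive even powers of $t$. Thus $J$ is polynomial in $\lambda$, and $J(0)=J_\mu$.

The entries of $J'$ raise the level by at least two. Hence $J=t\,TZT^{-1}$ with $Z=Z_0+O(t)-\beta tI$, where the $O(t)$ term does not depend on $\beta$. For large $\beta$, the symmetric part of $Z$ in the above inner product is at most $-tI$. Since $T$ has condition number $O(t^{1-\alpha})$, this gives (16).

Exactly $o$ eigenvalues of $Z$ have modulus $\Theta(t)$, and the others have modulus $\Theta(1)$. So the eigenvalues of $J$ are $O(t)$, and $\operatorname{ord}_0\det J=(n+o)/2\le r$. ∎

## Appendix F

**Lemma 5.** *Suppose that Theorem 3(iii) holds and $A$ has an imaginary eigenvalue. There is a stable $K$ such that, for small $\lambda>0$, the matrix $\mathcal A(\lambda)$ is Hurwitz and $\phi(\lambda)=O(\lambda^{-\alpha})$.*

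*Proof. Step 1: exchanging the roles of $s$ and $\lambda$.* Fix an imaginary eigenvalue $\mu$ and put $w=s-\mu$. Let $\mathcal R$ be the ring of convergent power series in $(w,\lambda)$, and let $\mathcal R_w$ be the subring of series in $w$ alone. We use real coefficients if $\mu=0$. Take $J$ from Lemma 4, and set
$$P=wI-J(\lambda),\qquad \mathcal M=\mathcal R^{n_\mu}/P\mathcal R^{n_\mu},\qquad \ell=\operatorname{ord}_0\det J\le r_\mu.$$

The module $\mathcal M$ is annihilated by $\det P$, and $\det P(0,\lambda)\not\equiv0$. By Weierstrass division, $\mathcal M$ is finitely generated over $\mathcal R_w$. It has no $w$-torsion, because $wv=Pv'$ forces $v'(0,\lambda)=0$. Hence it is free over $\mathcal R_w$, of rank $\dim(\mathcal M/w\mathcal M)=\ell$.

Let $-\Psi(w)$ be the matrix of multiplication by $\lambda$ in a basis of $\mathcal M$, and put $Q=\Psi(w)+\lambda I$. The module $\mathcal R^\ell/Q\mathcal R^\ell$ maps onto $\mathcal M$. By the same argument as above, it is free over $\mathcal R_w$ of rank at most $\ell$. So this map is an isomorphism.

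Setting $\lambda=0$ shows that the nonzero Smith exponents of $\Psi$ are the block sizes of $J_\mu$. In particular, $\ell\ge g_\mu$.

Lift the isomorphism and its inverse to matrices $W_2$ and $Y$ over $\mathcal R$. Then $YP=QW_1$ and $I-YW_2=QW_0$ for some matrices $W_0$ and $W_1$ over $\mathcal R$. Therefore
$$Q^{-1}=W_0+W_1P^{-1}W_2. \tag{17}$$

*Step 2: a local controller.* Write $\gamma_j=\varepsilon_j/\psi_j$ with coprime factors in $\mathcal S$. Then $G=G_1G_0^{-1}$, where
$$G_0=V^{-1}\big(\operatorname{diag}(\psi_j)\oplus I\big),\qquad G_1=U\big(\operatorname{diag}(\varepsilon_j)\oplus0\big).$$
Since $g_\mu\le\ell\le r_\mu$, we have $\varepsilon_j(\mu)\ne0$ for $j\le\ell$, and $\psi_j(\mu)\ne0$ for $j>\ell$. By Step 1, $\Psi=U'\operatorname{diag}(\psi_1,\dots,\psi_\ell)V'$ for some $U'$ and $V'$ invertible over $\mathcal R_w$. Define the analytic germ
$$K_\mu=V^{-1}\Big((V'U')^{-1}\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_\ell)^{-1}\oplus0\Big)U^{-1}.$$
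Then $G_0+\lambda K_\mu G_1$ equals $Q\oplus I$ up to invertible analytic factors. For small $\lambda>0$ and small $w$ with $\operatorname{Re}w\ge0$, the matrix $P$ is invertible by (16). By (17), $G_0+\lambda K_\mu G_1$ is then invertible, and its inverse is $O(1+\|P^{-1}\|)$.

*Step 3: a global controller.* Choose conjugate germs at conjugate eigenvalues. Hermite interpolation gives a matrix $K$ over $\mathcal S$, with denominator a power of $s+1$, such that $K-K_\mu=O(w^{n_\mu+1})$ at every imaginary eigenvalue $\mu$.

Let $t=\sqrt\lambda$ and $\operatorname{Re}w\ge0$. By (16), $\|P^{-1}\|=O(t^{-1-\alpha_\mu})$. If $|w|$ exceeds a large multiple of $t$, Cramer's rule also gives $\|P^{-1}\|=O(|w|^{-n_\mu})$. Since $\alpha_\mu\le n_\mu+1$, these two bounds give
$$\lambda|w|^{n_\mu+1}\big(1+\|P^{-1}\|\big)=O(t).$$
By a Neumann series, $G_0+\lambda KG_1$ is also invertible there, with inverse $O(1+\|P^{-1}\|)$.

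On the rest of $\mathbb C_+\cup\partial$, the matrix $G_0^{-1}$ is bounded. So $(G_0+\lambda KG_1)^{-1}$ is bounded there for small $\lambda$. By (7), $\mathcal A(\lambda)$ is Hurwitz.

*Step 4: the variance.* Choose $F_1$ and $F_2$ so that $A-BF_1$ and $A-F_2H$ are Hurwitz. Put
$$X=(sI-A+BF_1)^{-1},\qquad \tilde G=(sI-A)^{-1}BG_0=(sI-A+F_2H)^{-1}(BG_0+F_2G_1).$$
Both matrices are stable and strictly proper, and $H\tilde G=G_1$. Direct multiplication verifies that
$$(sI-A+\lambda BKH)^{-1}=X+\tilde G\,(G_0+\lambda KG_1)^{-1}(F_1-\lambda KH)X .$$
By (16) and Parseval's identity, $\|P^{-1}\|_{\mathcal H_2}^2=O(\lambda^{-\alpha_\mu})$ at each $\mu$. The bounds of Step 3 and (4) now give $\phi(\lambda)=O(\lambda^{-\alpha})$. ∎

## Appendix G

*Proof of Theorems 3 and 4:* The set of $\lambda>0$ for which $\mathcal A(\lambda)$ is Hurwitz is a finite union of intervals. For a controller as in Theorem 3(i), it therefore contains an interval $(0,\lambda_0)$. By continuity, $A$ has no eigenvalue in $\mathbb C_+$. Lemma 3 then gives Theorem 3(iii) and Theorem 4(i).

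Now assume Theorem 3(iii). If $A$ is Hurwitz, take $K=0$. Otherwise, take $K$ from Lemma 5. Replacing $K$ by $\epsilon K$ replaces $\lambda$ by $\epsilon\lambda$. For small $\epsilon>0$, the conclusions of Lemma 5 thus hold on all of $(0,2\Delta]$. This proves Theorem 3(ii) and Theorem 4(ii). Finally, Theorem 3(ii) applied to paths gives Theorem 3(i). ∎

*Proof of Corollary 2:* The nonzero Laplacian eigenvalues of a path are $\Theta(k^2/N^2)$ for $1\le k<N$. Those of a torus with side $M=N^{1/d}$ are $\Theta(|k|^2/M^2)$, where $k$ ranges over the nonzero integer vectors in $(-M/2,M/2]^d$. Summing $\lambda^{-\alpha}$ over these eigenvalues gives the stated rates. The rates are unchanged if the sum is restricted to eigenvalues below a fixed positive number. The lower and upper bounds now follow from (4) and Theorem 4. ∎
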